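# Short Proofs of the Stability Thresholds for Coevolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coevolutionary algorithm that has found a Nash equilibrium can lose it again through mutation. Benford and Lehre proved a two-sided criterion for when this happens, and derived mutation thresholds for several algorithms. We give a shorter, self-contained proof of the criterion and of all these thresholds. The equilibrium strategies in each population are binomially distributed, and the geometric mean of the two counts can be controlled without knowing their joint distribution. The proof needs no drift theorem and no calculus. It also removes one hypothesis from the criterion and determines the exact worst-case threshold of the Pairwise Dominance CoEA on zero-sum games with a strict equilibrium.

## 1 Introduction

Coevolutionary algorithms (CoEAs) look for equilibria of large games by evolving one population for each player. They have no single fitness function with which to record a best solution, so it matters whether the populations keep an equilibrium after finding it.

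Benford and Lehre [2] call a CoEA $\gamma$-stable if it keeps more than a $\gamma$-fraction of its predator–prey pairs on the equilibrium for an exponentially long time. Their main result is a two-sided criterion for stability (their Lemmas 3.3 and 3.4), together with the thresholds it yields (their Theorems 3.5–3.8). Their proof counts equilibrium pairs, which form a sum of $\lambda^2$ dependent indicators. It applies McDiarmid's inequality and additive drift to this count, and controls the diagonal terms in the drift by an extra hypothesis. Four optimisation propositions then give the thresholds.

We reprove all of these results, keeping their numbering. Our contributions are as follows.

1. We prove the criterion from two facts about binomial variables: Hoeffding's bound and $\mathbb E\sqrt{XY}\le\sqrt{\mathbb EX\,\mathbb EY}$. The extra hypothesis disappears, and the collapse of an unstable population is shown to be geometric.
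2. We replace the four optimisation propositions by the four short inequalities of Appendix B.2. One reduction handles both algorithms on zero-sum games. For the Pairwise Dominance CoEA it gives a bound that we show is best possible, which settles one case of the tightness question in [2, Section 6].
3. We obtain the regret bound of [2] from a telescoping sum.

### 1.1 Related work

The only earlier proof of these results that we know of is in [2]. We keep several of its ideas:

- the union bound over generations;
- the one-step witness for instability, and confinement to a square;
- the selection estimates behind Theorem 3.6, C1, C2 and D1;
- a parameter $\sigma$ measuring which player wins away from the equilibrium.

Our extremal games are variants of the ones in [2]. The two algorithms come from Lehre [9] and from Hevia Fajardo and Lehre [6]. The proof of [9, Lemma 1] already observes that the two counts are binomial, and goes on to analyse their product.

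Iterating a contraction in expectation and then applying Markov's inequality is the argument behind multiplicative drift [4, 5]. Doerr [3] used it to simplify Lehre's method of negative drift in populations [8], and our treatment of instability is in the same spirit. The regret argument is a standard Lyapunov comparison for Markov chains [11].

### 1.2 Notation

Populations are tuples, and their members are counted with multiplicity. *Increasing* means non-decreasing in each argument. Logarithms are natural, and $c/0=\infty$ for $c>0$. Throughout, $\gamma\in(0,1]$ and $q\in[0,1]$. We write
$$\varphi_k(a)=1-(1-a)^k,\qquad F_h(a,b)=a^2+a(1-a)h(b).$$
If $h:[0,1]\to[0,2]$ is increasing, then so is $F_h:[0,1]^2\to[0,1]$. Indeed, for fixed $b$ it is a convex combination of $a^2$ and $2a-a^2$.

## 2 Setting

We use the model of [2]. A *game* has finite strategy sets $\mathcal X,\mathcal Y$, payoffs $f_1,f_2:\mathcal X\times\mathcal Y\to\mathbb R$, and a solution set $A\times B$. It is

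- *strict* if $f_1(x,y)>f_1(x',y)$ and $f_2(x,y)>f_2(x,y')$ for all $x\in A$, $x'\notin A$, $y\in B$, $y'\notin B$;
- *singleton* if $A\times B=\{(x^*,y^*)\}$;
- *zero-sum* if $f_2=-f_1$, in which case we write $f=f_1$;
- an *$n$-bit game* if $\mathcal X=\mathcal Y=\{0,1\}^n$.

A *state* consists of predators $P\in\mathcal X^\lambda$ and prey $Q\in\mathcal Y^\lambda$. A *selection operator* draws a random pair $(x,y)\in P\times Q$, and is defined for every $\lambda$ and every state. The CoEA forms its next state by repeating the following step $\lambda$ times independently: select $(x,y)$, then add a predator drawn from $\mathcal M_{\mathcal X}(x)$ and a prey drawn from $\mathcal M_{\mathcal Y}(y)$.

The mutation operators have *staticity in $R$* if $\mathcal M_{\mathcal X}(x)(x)\,\mathcal M_{\mathcal Y}(y)(y)\in R$ for all $x,y$. On $n$-bit games, they belong to $\mathrm{Unbiased}(n;R)$ if, in addition, both equal one operator $\mathcal M$ such that $\mathcal M(x)(x')$ depends only on the Hamming distance between $x$ and $x'$ (see [10]), and $\mathcal M(0^n)(1^n)\le 1/n$.

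To each state we attach the following numbers.

- The *densities* are $a=|P\cap A|/\lambda$ and $b=|Q\cap B|/\lambda$. In generation $t$ we write $a_t,b_t$.
- The probabilities that the selected predator lies in $A$, and that the selected prey lies in $B$, are $u$ and $v$.
- The same probabilities after mutation are $\bar u$ and $\bar v$.

## 3 Stability analysis

The fraction of pairs of $P\times Q$ lying in $A\times B$ is $ab$.

**Definition 3.1.** Let $T^\gamma_{\rm dep}=\min\{t\ge1:a_tb_t\le\gamma\}$ and $T^\gamma_{\rm hit}=\min\{t\ge1:a_tb_t\ge\gamma\}$.

**Definition 3.2.** A CoEA is *$\gamma$-stable* on a game if there is $\delta>0$ such that, for all sufficiently large $\lambda$ and all initial states with $ab\ge\gamma$,
$$\mathbb P(T^\gamma_{\rm dep}\le e^{\delta\lambda})\le e^{-\delta\lambda}.\tag{1}$$

With $\gamma$ fixed, we use two abbreviations.

- A selection operator is *stable above $q_0$* on a game if the CoEA is $\gamma$-stable whenever its mutation has staticity in $(q_0,1]$.
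- It is *unstable below $q_0$* on classes $(\mathcal G_n)$ of $n$-bit games if, for each $q<q_0$, there is $n_0$ with the following property. For $n\ge n_0$ and mutation in $\mathrm{Unbiased}(n;[0,q])$, the CoEA is $\gamma$-stable on no game of $\mathcal G_n$.

The proofs in [2] also take $\lambda$ large and fix $q<q_0$. Appendix A shows that neither convention can be dropped in general. It also shows that, in the positive parts of Theorems 3.7 and 3.8, (1) holds for every $\lambda$.

### 3.1 General tools

The two halves of the criterion are proved in Appendices B.3 and B.4.

**Lemma 3.3.** *Let $\alpha,\beta:[0,1]^2\to[0,1]$ be increasing. Suppose that $u\ge\alpha(a,b)$ and $v\ge\beta(a,b)$ in every state of a game $G$. Then the selection operator is stable on $G$ above*
$$q_0=\sup_{a\in[\gamma,1]}\frac{\gamma}{\alpha(a,\gamma/a)\,\beta(a,\gamma/a)}.\tag{2}$$

**Lemma 3.4.** *Let $\mathcal G_n$ be classes of singleton $n$-bit games, and let $\alpha,\beta:[0,1]^2\to[0,1]$ be continuous and increasing. Suppose that $u\le\alpha(a,b)$ and $v\le\beta(a,b)$ in every state of each of these games.*

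**A1** *The selection operator is unstable on $(\mathcal G_n)$ below the value (2).*

**A2** *Suppose also that $\alpha(a,b)=\beta(b,a)$ for all $a,b$, and that*
$$q<\inf_{(a,b)\in(0,\sqrt\gamma)^2}\frac{ab}{\alpha(a,b)\,\alpha(b,a)}.$$
*Then there is $\delta>0$ with the following property. Let $n\ge2/(\delta\sqrt\gamma)$ and $10/(\delta n)\le\varepsilon\le1$. Run the CoEA on a game in $\mathcal G_n$, with mutation in $\mathrm{Unbiased}(n;[0,q])$ and $a_0,b_0\le\sqrt\gamma$. For all integers $\lambda,t\ge1$,*
$$\mathbb P(T^\varepsilon_{\rm dep}>t)\le \varepsilon^{-1/2}e^{-\delta t}+2t\,e^{-2\delta^2\gamma\lambda}.\tag{3}$$
*In particular, if $\tau>0$ and $\lambda\ge\frac{2}{\delta^2\gamma}\log(\delta\tau^2\varepsilon)$, then*
$$\mathbb P(T^\varepsilon_{\rm dep}\ge\tau)\le\frac3{\delta\varepsilon\tau}.\tag{4}$$
*Moreover, for large $n$ the CoEA is not $\gamma$-stable.*

Here $\varepsilon$ and $\tau$ may depend on $n$. (For $\varepsilon\ge1$ the departure time is always 1.) In [2], (4) is proved under two further assumptions: that $(x^*,y^*)$ is selected with probability at most $Kab$ for a constant $K<\infty$, and that $\lambda\ge K/\delta$. We need neither.

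### 3.2 Applications

The first two applications are immediate, as they are in [2].

**Theorem 3.5.** *On singleton $n$-bit games, every selection operator is unstable below $\gamma$.*

*Proof.* Apply A1 with $\alpha=\beta=1$. ∎

A *$k$-candidate* operator returns one of $k$ independent uniform samples from $P$, and one of $k$ such samples from $Q$.

**Theorem 3.6.** *On singleton $n$-bit games, a $k$-candidate operator is unstable below $\gamma/\varphi_k(\gamma)$, and satisfies the conclusion of A2 whenever $q<k^{-2}$.*

*Proof.* We have $u\le\varphi_k(a)\le ka$ and $v\le\varphi_k(b)\le kb$. Apply Lemma 3.4 with $\alpha=\varphi_k(a)$ and $\beta=\varphi_k(b)$, taking $a=1$ in (2). ∎

We next consider two specific operators. All samples below are independent and uniform.

**Pairwise Dominance CoEA (PDCoEA).** Sample $x_1,x_2\in P$ and $y_1,y_2\in Q$. Let $D$ be the event that $f_1(x_1,y_1)\ge f_1(x_2,y_1)$ and $f_2(x_1,y_1)\ge f_2(x_1,y_2)$. Return $(x_1,y_1)$ if $D$ occurs, and $(x_2,y_2)$ otherwise.

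**Tournament Selection CoEA (TSCoEA).** Sample $k$ candidates from $P$ and $\ell$ opponents from $Q$. Return the candidate whose worst payoff against these opponents is largest, breaking ties uniformly. Choose the prey in the same way, with the players exchanged.

**Theorem 3.7.** *The following hold for PDCoEA.*

**C1** *On strict games it is stable above $(\frac52\sqrt\gamma-\frac32\gamma)^{-2}$.*

**C2** *Let $q_0=(3\sqrt\gamma-2\gamma)^{-2}$.*

- **C2.1** *On strict singleton games it is stable above $q_0$.*
- **C2.2** *There is a sequence of strict singleton $n$-bit games on which it is unstable below $q_0$.*
- **C2.3** *If $\gamma\le9/16$ and $q<q_0$, the conclusion of A2 holds for that sequence.*

**C3** *Let $\alpha_\sigma(a,b)=a^2+a(1-a)\big(3b-b^2+(1-b)^2\sigma(1+\sigma/2)\big)$ and*
$$q_1=\sup_{a\in[\gamma,1]}\frac{\gamma}{\alpha_1(a,\gamma/a)\,\alpha_0(\gamma/a,a)}.$$

- **C3.1** *On strict singleton zero-sum games it is stable above $q_1$.*
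- **C3.2** *There is a sequence of such games on $n$ bits on which it is unstable below $q_1$.*

Statement C3 of [2] asserts stability above
$$\sup_{a\in[\gamma,1]}\ \sup_{\sigma\in[0,1]}\frac{\gamma}{\alpha_\sigma(a,\gamma/a)\,\alpha_{1-\sigma}(\gamma/a,a)}.$$
Taking $\sigma=1$ shows that this is at least $q_1$, so C3.1 implies it. Statement C3.2 has no counterpart in [2].

**Theorem 3.8.** *The following hold for TSCoEA.*

**D1** *On strict zero-sum games it is stable above $\gamma/(\varphi_k(\gamma)\varphi_\ell(\gamma))$.*

**D2** *Let $k=2$ and*
$$q_0=\sup_{a\in[\gamma,1]}\frac1{(2-a)\big(2-2(1-a)^\ell(1-\gamma/a)-\gamma/a\big)}.$$

- **D2.1** *On strict zero-sum games it is stable above $q_0$.*
- **D2.2** *There is a sequence of strict zero-sum $n$-bit games on which it is unstable below $q_0$.*

These theorems are proved in Appendices B.5 and B.6.

## 4 Regret analysis

Consider a singleton zero-sum game whose solution $(x^*,y^*)$ is a Nash equilibrium, and put $\Delta=\max f-\min f$. Suppose that the algorithm outputs a pair $(x_t,y_t)$ in generation $t$, and that this pair is $(x^*,y^*)$ whenever $a_tb_t>0$. This is the only property of the max–min output rule that [2] uses. The regret is
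$$R_T=\max_{x,y}\sum_{t=1}^T\big(f(x,y_t)-f(x_t,y)\big).$$

**Theorem 4.1** (Theorem 5.1 of [2]). *Suppose that (1) holds from every state with $ab\ge\gamma$, and that $\mathbb E\,T^\gamma_{\rm hit}\le\tau(\lambda)$ from every state. Then, almost surely,*
$$\limsup_{T\to\infty}R_T/T\le\Delta\,\tau(\lambda)e^{-\delta\lambda}.$$
*For large $\lambda$ this is at most $\tau(\lambda)e^{-\delta\lambda/2}$.*

The proof is in Appendix B.7.

## 5 Limitations and further directions

The thresholds in C2, C3 and D2 are exact for the worst games in their classes. We do not determine whether the same is true of C1, or of D1 when $k\ge3$. The problem raised in [2] of designing operators that guarantee stability as $\gamma\to0$ is also not addressed here.

## A On the conventions in Section 3

This appendix justifies the two conventions. The proofs in Appendix B do not depend on it.

**Small populations.** Lemma 3.3 would be false if (1) were required for every $\lambda$. When $a,b\in(0,1)$, let selection return a pair from $A\times B^c$ or from $A^c\times B$, each with probability $1/2$. In other states, let it choose from $A$ and from $B$ whenever possible. We may take $\alpha=\beta=\frac12\mathbf 1[ab>0]$, which gives $q_0=0.96$ for $\gamma=0.24$. Yet with no mutation, $\lambda=3$ and $a_0=b_0=2/3$, we always have $a_1b_1\le2/9<\gamma$.

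In the positive parts of Theorems 3.7 and 3.8, however, (1) extends to every $\lambda$. From a state with $ab\ge\gamma$, there is a positive probability that all samples lie in $A$ or $B$ and that nothing mutates. Stability forces $\gamma<1$, so $\mathbb P(T^\gamma_{\rm dep}=1)<1$. Only finitely many states have $\lambda$ below a given bound. We may therefore decrease $\delta$ until all of them satisfy $e^{\delta\lambda}<2$ and $\mathbb P(T^\gamma_{\rm dep}=1)\le e^{-\delta\lambda}$. The negative results hold under either reading.

**The endpoint $q=q_0$.** If C2.2 or D2.2 is read as allowing staticity equal to $q_0$, it fails whenever $q_0<1$. In that case $\gamma<1$. Put $\kappa=\gamma/q_0$. Then $\kappa<1$, since $\kappa=(3\gamma-2\gamma^{3/2})^2$ in C2 and $\kappa\le\gamma(2-\gamma)$ in D2.

Use independent bit flips with $\mathcal M(x)(x)=\sqrt{q_0}$. For large $n$ this mutation lies in $\mathrm{Unbiased}(n;\{q_0\})$. Put $\mu=\min_{x,x'}\mathcal M(x)(x')\in(0,\sqrt{q_0}]$. Then $\bar u\ge\sqrt{q_0}\,u+\mu(1-u)$, and likewise for $\bar v$. The proofs of C2.1 and D2.1 give $uv\ge\kappa$ whenever $ab\ge\gamma$. In these states,
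$$\bar u\bar v\ge q_0uv+\mu^2(1-uv)\ge\gamma+\mu^2(1-\kappa).$$
So the CoEA is $\gamma$-stable by Lemma B.1(i).

## B Deferred proofs

### B.1 Preliminary results

Fix a state, and let $a',b'$ be the densities one generation later. Then $\lambda a'\sim\mathrm{Bin}(\lambda,\bar u)$ and $\lambda b'\sim\mathrm{Bin}(\lambda,\bar v)$. Hoeffding's inequality [7] states that, for $\eta>0$,
$$\mathbb P(a'\ge\bar u+\eta)\le e^{-2\eta^2\lambda},\qquad \mathbb P(a'\le\bar u-\eta)\le e^{-2\eta^2\lambda},\tag{5}$$
and likewise for $b'$. However $a'$ and $b'$ are correlated, the Cauchy–Schwarz inequality gives
$$\mathbb E\sqrt{a'b'}\le\sqrt{\bar u\bar v}.\tag{6}$$

**Lemma B.1.**

(i) *Suppose there is $\eta>0$ such that $\bar u\bar v\ge\gamma+2\eta$ in every state with $ab\ge\gamma$. Then the CoEA is $\gamma$-stable.*

(ii) *Suppose there is $\gamma'<\gamma$ such that, for every large $\lambda$, some state has $ab\ge\gamma$ and $\bar u\bar v\le\gamma'$. Then the CoEA is not $\gamma$-stable.*

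*Proof.* (i) If $a'>\bar u-\eta$ and $b'>\bar v-\eta$, then
$$\bar u\bar v-a'b'=\bar v(\bar u-a')+a'(\bar v-b')<2\eta,$$
so $a'b'>\gamma$. By (5) and a union bound over generations, $\mathbb P(T^\gamma_{\rm dep}\le e^{\delta\lambda})\le2e^{\delta\lambda-2\eta^2\lambda}$. With $\delta=\eta^2/2$, this gives (1) for large $\lambda$.

(ii) Start from such a state. By (6) and Markov's inequality, $\mathbb P(T^\gamma_{\rm dep}=1)\ge1-\sqrt{\gamma'/\gamma}$. This is a positive constant, so (1) fails for large $\lambda$. ∎

### B.2 Basic calculations

Let $a,b\in[0,1]$ and $g=\sqrt{ab}$. For $0\le C\le2$,
$$\big(a+Cb(1-a)\big)\big(b+Ca(1-b)\big)\ge\big((1+C)g-Cg^2\big)^2.\tag{7}$$
Indeed, the difference of the two sides is $C(a+b-2g)\big(a+b+2g-(1+C)g^2\big)$, and $a+b\ge2g$.

If $a,b\le\sqrt\gamma\le3/4$, then the AM–GM inequality gives
$$\sqrt{\big(a+2b(1-a)\big)\big(b+2a(1-b)\big)}\le\frac{9-(3-4a)(3-4b)}8\le3\sqrt\gamma-2\gamma.\tag{8}$$

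Next,
$$\varphi_k(a)\varphi_k(b)\ge\varphi_k(ab).\tag{9}$$
To see this, toss $k$ pairs of independent coins with biases $a$ and $b$. If some pair shows two heads, then some first coin and some second coin show heads.

Finally, for $r,r',s,s'\ge0$ and $\sigma\in[0,1]$, the Cauchy–Schwarz inequality gives
$$\big(\sigma r+(1-\sigma)r'\big)\big(\sigma s+(1-\sigma)s'\big)\ge\big(\sigma\sqrt{rs}+(1-\sigma)\sqrt{r's'}\big)^2\ge\min\{rs,r's'\}.\tag{10}$$

### B.3 Proof of Lemma 3.3

We first show that an operator is stable above $q_0$ provided that
$$uv\ge\gamma/q_0\quad\text{in every state with }ab\ge\gamma.\tag{11}$$
Let the staticity lie in $(q_0,1]$, and put $q_*=\min_x\mathcal M_{\mathcal X}(x)(x)\cdot\min_y\mathcal M_{\mathcal Y}(y)(y)>q_0$. Counting only unmutated offspring, we get $\bar u\bar v\ge q_*uv\ge\gamma q_*/q_0>\gamma$ whenever $ab\ge\gamma$. So Lemma B.1(i) applies.

Now assume the hypotheses of Lemma 3.3. If $ab\ge\gamma$, then $a\in[\gamma,1]$ and $b\ge\gamma/a$. Hence $uv\ge\alpha(a,\gamma/a)\beta(a,\gamma/a)\ge\gamma/q_0$, which is (11). ∎

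**A version for zero-sum games.** In a strict zero-sum game, $f(x',y)<f(x,y)<f(x,y')$ whenever $x\in A$, $x'\notin A$, $y\in B$ and $y'\notin B$. So we can choose a number $\theta$, not a value of $f$, such that
$$f<\theta\ \text{ on }A^c\times B,\qquad f>\theta\ \text{ on }A\times B^c.$$
For a given state, let $\sigma$ be the fraction of pairs in $(P\setminus A)\times(Q\setminus B)$ with $f<\theta$. If there are no pairs, put $\sigma=1/2$.

**Lemma B.2.** *Let $h_0,h_1:[0,1]\to[0,2]$ be increasing, and put $\Phi(a,b)=F_{h_1}(a,b)F_{h_0}(b,a)$. Suppose that every state satisfies*
$$u\ge\sigma F_{h_1}(a,b)+(1-\sigma)F_{h_0}(a,b),\qquad v\ge\sigma F_{h_0}(b,a)+(1-\sigma)F_{h_1}(b,a).$$
*Then the operator is stable above $\sup_{a\in[\gamma,1]}\gamma/\Phi(a,\gamma/a)$.*

*Proof.* By (10), $uv\ge\min\{\Phi(a,b),\Phi(b,a)\}$. Since $\Phi$ is increasing, (11) follows as before. ∎

Exchanging the players replaces $(f,\theta,\sigma)$ by $(-f,-\theta,1-\sigma)$ and swaps the two hypotheses. PDCoEA and TSCoEA treat the players symmetrically, so for them it suffices to check the bound on $u$.

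### B.4 Proof of Lemma 3.4

Mutation in $\mathrm{Unbiased}(n;[0,q])$ has $\mathcal M(x)(x)\le\sqrt q$. It also has $\mathcal M(x)(x')\le1/n$ for $x'\ne x$. At distance $n$ this is assumed, and at each distance $1,\dots,n-1$ there are at least $n$ equally likely strings. Hence
$$\bar u\le\sqrt q\,u+\tfrac1n,\qquad\bar v\le\sqrt q\,v+\tfrac1n,\qquad\bar u\bar v\le\sqrt q\,u\bar v+\tfrac1n\le q\,uv+\tfrac2n.\tag{12}$$

**A1.** Given $q<q_0$, choose $(a^*,b^*)$ with $a^*b^*=\gamma$, and then $\gamma'$ and $n_0$, so that
$$q\,\alpha(a^*,b^*)\beta(a^*,b^*)+2/n_0<\gamma'<\gamma.$$
Take a state with $\lceil a^*\lambda\rceil$ copies of $x^*$ and $\lceil b^*\lambda\rceil$ copies of $y^*$. It has $ab\ge\gamma$. By (12) and continuity, it has $\bar u\bar v\le\gamma'$ for $n\ge n_0$ and large $\lambda$. Apply Lemma B.1(ii).

**A2.** Let $W=[0,\sqrt\gamma]^2$. By the hypothesis and continuity, there is $\delta\in(0,1/3)$ with $q\alpha\beta\le(1-3\delta)ab$ throughout $W$. At the corner $(\sqrt\gamma,\sqrt\gamma)$ this shows that $q$ is below (2), so A1 gives the last assertion of A2.

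At the same corner $\alpha=\beta$, so $\sqrt q\,\alpha$ and $\sqrt q\,\beta$ are at most $(1-\frac32\delta)\sqrt\gamma$ there. By monotonicity this bound holds on all of $W$. We also have $1/n\le\delta\sqrt\gamma/2$ and $2/n\le\delta\varepsilon$. So (12) gives, in every state with $(a,b)\in W$,
$$\bar u,\bar v\le(1-\delta)\sqrt\gamma,\qquad\bar u\bar v\le(1-3\delta)ab+\delta\varepsilon\le(1-\delta)^2\max\{ab,\varepsilon\}.\tag{13}$$

By the first bound and (5), the densities leave $W$ within $t$ generations with probability at most $2te^{-2\delta^2\gamma\lambda}$.

Let $E_t$ be the event that $(a_s,b_s)\in W$ and $a_sb_s>\varepsilon$ for all $1\le s\le t$. Put $m_t=\mathbb E[\sqrt{a_tb_t}\,\mathbf 1_{E_t}]$. The second bound in (13), together with (6), gives $m_1\le1-\delta$ and $m_{t+1}\le(1-\delta)m_t$. Therefore
$$\sqrt\varepsilon\;\mathbb P(E_t)\le m_t\le e^{-\delta t}.$$
If $T^\varepsilon_{\rm dep}>t$, then either $E_t$ occurs or the densities have left $W$. This proves (3).

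For (4) we may assume $\delta\varepsilon\tau>3$, so that $\tau>9$. Apply (3) with $t=\lceil\tau\rceil-1\in[\tau/2,\tau]$. Since $e^z\ge2z$, the first term is at most $1/(\delta\varepsilon\tau)$. Since $2\delta^2\gamma\lambda\ge\log(\delta\tau^2\varepsilon)$, the second is at most $2/(\delta\varepsilon\tau)$. ∎

### B.5 Proof of Theorem 3.7

Put $w=\mathbb P(D\mid x_1\in A,\,x_2\notin A)$ and $w'=\mathbb P(D\mid x_1\notin A,\,x_2\in A)$. The selection rule gives
$$u=a^2+a(1-a)(1+w-w'),\tag{14}$$
where the last term is absent if $a\in\{0,1\}$. The symmetric formula holds for $v$.

**C1 and C2.1.** Strictness gives $w'\le1-b$, since in that case $D$ fails whenever $y_1\in B$.

Now let $x_1\in A$, $x_2\notin A$ and $y_1\in B$. Then $D$ occurs if $y_2\notin B$. Given $y_2\in B$, it occurs with probability at least $1/2$ by exchangeability of $y_1$ and $y_2$, and it always occurs if $|B|=1$. So $w\ge b/2$ in general, and $w\ge b$ in singleton games.

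Take $C=3/2$ and $C=2$ respectively, and let $h(b)=Cb$. Then $u\ge F_h(a,b)$ and $v\ge F_h(b,a)$. For $ab\ge\gamma$, inequality (7) and monotonicity give
$$uv\ge F_h(\sqrt{ab},\sqrt{ab})^2\ge F_h(\sqrt\gamma,\sqrt\gamma)^2=\gamma\big((1+C)\sqrt\gamma-C\gamma\big)^2.$$
This is (11) for the stated thresholds.

**C2.2 and C2.3.** Fix $x^*,y^*\in\{0,1\}^n$. Pay both players 0 if exactly one of $x=x^*$ and $y=y^*$ holds, and pay both 1 otherwise. This game is strict. When exactly one of $x_1,x_2$ equals $x^*$, the event $D$ occurs precisely when $(x_1,y_1)$ pays 1. So $w=b$ and $w'=1-b$.

Thus $u=F_h(a,b)$ and $v=F_h(b,a)$ with $h(b)=2b$. Now C2.2 follows from A1 by taking $a=\sqrt\gamma$ in (2), and C2.3 follows from A2 and (8).

**C3.1.** Let $h_0(b)=3b-b^2$ and $h_1(b)=h_0(b)+\frac32(1-b)^2=(3+b^2)/2$. Then $\alpha_0=F_{h_0}$ and $\alpha_1=F_{h_1}$. In a zero-sum game, $D$ is the event
$$f(x_2,y_1)\le f(x_1,y_1)\le f(x_1,y_2).$$
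Fix $x\ne x^*$. Call a prey $y\ne y^*$ *low* if $f(x,y)<\theta$, and let $p$ be the fraction of $Q\setminus B$ that is low. (Its value is irrelevant if $b=1$.)

- Suppose $(x_1,x_2)=(x^*,x)$. Then $D$ occurs if $y_1=y^*$. It also occurs if both prey are low and $f(x^*,y_1)\le f(x^*,y_2)$. So its probability is at least $b+(1-b)^2p^2/2$.
- Suppose $(x_1,x_2)=(x,x^*)$. Then $D$ forces $y_1\ne y^*$, and hence $\theta<f(x^*,y_1)\le f(x,y_1)\le f(x,y_2)$. Neither prey can then be low or equal to $y^*$. So its probability is at most $(1-b)^2(1-p)^2$.

We have $p^2/2-(1-p)^2\ge\frac32p-1$, and the average of $p$ over $x\in P\setminus A$ is $\sigma$. Therefore
$$1+w-w'\ge1+b+(1-b)^2\big(\tfrac32\sigma-1\big)=\sigma h_1(b)+(1-\sigma)h_0(b).$$
By (14), Lemma B.2 applies and gives the threshold $q_1$.

**C3.2.** Let $H_n$ be the strict singleton zero-sum $n$-bit game with the following payoff $f$, where the numbers $r_y$ are positive and distinct.

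| | $y=y^*$ | $y\ne y^*$ |
|---|---|---|
| $x=x^*$ | $0$ | $r_y$ |
| $x\ne x^*$ | $-1$ | $-2$ |

Put $c=\mathbb P(y_1=y_2\ne y^*)$. Since $x^*$ is strictly dominant and $f(x^*,\cdot)$ is injective, we have $w'=0$ and $w=(1+b^2+c)/2$.

For the prey, if $y_1=y^*\ne y_2$, then $D$ occurs exactly when $x_1=x^*$. If $y_2=y^*\ne y_1$, it occurs exactly when $x_1,x_2\ne x^*$. Since $1+a-(1-a)^2=h_0(a)$, formula (14) gives
$$u\le\alpha_1(a,b)+c,\qquad v=\alpha_0(b,a).$$

Given $q<q_1$, choose $a^*b^*=\gamma$ and $\gamma'$ with $q\,\alpha_1(a^*,b^*)\alpha_0(b^*,a^*)<\gamma'<\gamma$. Take $\lceil a^*\lambda\rceil$ copies of $x^*$ and $\lceil b^*\lambda\rceil$ copies of $y^*$. Spread the other prey as evenly as possible over the remaining strings, so that $c\le1/(2^n-1)+1/\lambda$. By (12), $\bar u\bar v\le\gamma'$ once $n$ and $\lambda$ are large. Apply Lemma B.1(ii). ∎

### B.6 Proof of Theorem 3.8

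Both positive statements follow from one observation.

> A candidate $x'\notin A$ loses strictly to every candidate $x\in A$ as soon as some opponent $y$ has $f(x',y)<\theta$. In particular, this happens if some opponent lies in $B$.

Indeed, let $m<\theta$ be the worst payoff of $x'$. Against an opponent in $B$, the candidate $x$ earns more than $x'$ does, and so more than $m$. Against any other opponent, it earns more than $\theta$.

**D1.** The observation gives $u\ge\varphi_k(a)\varphi_\ell(b)$, and symmetrically $v\ge\varphi_k(b)\varphi_\ell(a)$. By (9), $uv\ge\varphi_k(ab)\varphi_\ell(ab)$, which gives (11).

**D2.1.** Let $h_1=2$ and $h_0=2\varphi_\ell$. Then
$$\Phi(a,b)=ab\,(2-a)\big(2-2(1-a)^\ell(1-b)-b\big),$$
so the threshold in Lemma B.2 is $q_0$.

With probability $2a(1-a)$, exactly one candidate lies in $A$. It wins if some opponent lies in $B$. Given that none does, the other candidate and the first opponent form a uniform pair in $(P\setminus A)\times(Q\setminus B)$. The candidate in $A$ then wins with probability at least $\sigma$. Hence
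$$u\ge a^2+2a(1-a)\big(\varphi_\ell(b)+\sigma(1-\varphi_\ell(b))\big)=\sigma F_{h_1}(a,b)+(1-\sigma)F_{h_0}(a,b),$$
and Lemma B.2 applies.

**D2.2.** In the game $H_n$, the predator $x^*$ always beats any other candidate. The prey $y^*$ beats another candidate if $x^*$ is among the opponents, and loses otherwise. So $u=F_{h_1}(a,b)$ and $v=F_{h_0}(b,a)$, and A1 applies. ∎

### B.7 Proof of Theorem 4.1

Let $z_t$ be the state in generation $t$, and write $\tau=\tau(\lambda)$. Let $V(z)\in[0,\tau]$ be the expected number of generations needed to reach $ab\ge\gamma$ from $z$, with $V(z)=0$ if $z$ already satisfies this.

If $a_tb_t<\gamma$, then $V$ falls by exactly 1 in expectation. Otherwise $V(z_t)=0$, and by (1) the next value is non-zero with probability at most $e^{-\delta\lambda}$. In both cases,
$$\mathbf 1[a_tb_t<\gamma]\le V(z_t)-\mathbb E[V(z_{t+1})\mid z_t]+\tau e^{-\delta\lambda}.$$
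Summing over $t\le T$ shows that the number $N_T$ of generations with $a_tb_t<\gamma$ satisfies
$$N_T\le\tau+M_T+T\tau e^{-\delta\lambda},\qquad M_T=\sum_{t=1}^T\big(V(z_{t+1})-\mathbb E[V(z_{t+1})\mid z_t]\big).$$
The martingale $M_T$ has increments bounded by $\tau$, so Azuma's inequality [1] gives $\mathbb P(M_T\ge sT)\le e^{-s^2T/(2\tau^2)}$ for $s>0$. By the Borel–Cantelli lemma, $\limsup M_T/T\le0$ almost surely.

A generation with $a_tb_t\ge\gamma$ outputs the equilibrium, and so contributes at most 0 to $R_T$. Every other generation contributes at most $\Delta$. Hence $R_T\le\Delta N_T$, and the theorem follows. ∎
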